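# Optimal Wasserstein Ambiguity Sets When the Structural Equations Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal structure can make the ambiguity sets of distributionally robust optimization much smaller, but the dimension-free radius proposed for additive noise models requires the true structural equations. We determine the optimal radius when the equations and the noise laws must be learned. For every directed acyclic graph $\mathcal G$, Hölder smoothness $\beta\ge1$ and maximal node dimension $d^*$, the minimax rate in $1$-Wasserstein distance is
$$N^{-\beta/(2\beta+\kappa(\mathcal G))}+N^{-1/d^*}$$
up to logarithmic factors. The number $\kappa(\mathcal G)$ is the value of a maximum-flow problem on the ancestors of a node. It is often fractional, and it is strictly smaller than the largest number of arguments of an equation. We construct a Wasserstein ball with this radius whose center does not use the graph. No valid ambiguity set of any shape has a better exponent, and neither does any decision rule for Lipschitz losses. We also find the exponent for the $p$-Wasserstein distance when $p>1$ and $\beta\ge p/(p-1)$.

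## 1 Introduction

Distributionally robust optimization (DRO) protects a decision against sampling error by minimizing the worst expected loss over an ambiguity set. If the set contains the true law, the worst-case value certifies the decision, and the size of the set controls how conservative the certificate is. In dimension $d>2$, a Wasserstein ball around the empirical measure of $N$ observations needs a radius of order $N^{-1/d}$.

Ehyaei, Farnadi and Samadi (2025) proposed to avoid this cost with an additive noise model. They recover the independent noises through the structural equations, estimate each noise law separately, and obtain a radius of order $N^{-1/\max\{d^*,2p\}}$. This rate uses the exact equations. For estimated equations they state a continuity result without a rate. Two questions remain.

- **Q1.** How small can a valid ambiguity set be when the equations are unknown?
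- **Q2.** Which property of the causal graph determines its size?

The obvious procedure regresses each variable on its parents. With $k$ parent coordinates, the regression error is $N^{-\beta/(2\beta+k)}$ (Stone 1982). This suggests that the in-degree answers Q2. Table 1 shows that it does not: even among chains, the optimal exponent changes with the length.

| Graph with scalar nodes | $\kappa(\mathcal G)$ | Optimal rate | Regression rate |
|---|---|---|---|
| Chain of 3 nodes | $0$ | $N^{-1/2}$ | $N^{-1/3}$ |
| Chain of 4 nodes | $1/3$ | $N^{-3/7}$ | $N^{-1/3}$ |
| Chain of $n\ge3$ nodes | $1-\frac2{n-1}$ | $N^{-(n-1)/(3n-5)}$ | $N^{-1/3}$ |
| $k\ge2$ roots with a common child | $k-2$ | $N^{-1/k}$ | $N^{-1/(k+2)}$ |
| A root and the end of an $m$-node chain with a common child | $1-\frac1m$ | $N^{-m/(3m-1)}$ | $N^{-1/4}$ |

*Table 1: Minimax $W_1$ rates for unknown Lipschitz equations ($\beta=1$), up to logarithms.*

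**Our Contribution.** We answer Q2 with a graph invariant, the flow dimension, and prove that it gives the minimax $W_1$ exponent on every DAG (Theorem 1). We assume no densities and no overlap. We answer Q1 with an ambiguity ball of this order and with matching lower bounds for arbitrary ambiguity sets and decision rules (Theorem 2). For scalar nodes, the root-$N$ rate survives the estimation of the equations exactly when no node has more than two ancestors (Corollary 1). Theorem 3 treats higher transport orders. All proofs are in the supplementary section.

### 1.1 Related Work

**Structured ambiguity sets.** Chaouach, Oomen and Boskos (2023) obtain smaller radii from independent components. Ehyaei et al. (2025) apply this idea to the noises of a causal model, building on the causal transport of Cheridito and Eckstein (2025). For restricted loss classes, root-$N$ radii can give certificates without containing the true law (Gao 2023).

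**Estimation on a graph.** The closest work is Bartl and Eckstein (2025), which builds on Backhoff et al. (2022). They treat Wasserstein-Lipschitz kernels on graphs in which the parents of each node are pairwise adjacent. On those graphs their upper bound applies to our model and gives $N^{-1/(k+2)}$ for scalar nodes. Their sharp rates require total variation regularity of forward and backward kernels, which our model need not have. Vandermeulen, Tai and Aragam (2024) bound density estimation rates on undirected graphs by a different invariant.

**Smoothness and Wasserstein rates.** Niles-Weed and Berthet (2022) treat smooth densities, and Park, Moon and Kim (2026) treat conditional laws under an integrated loss. Our exponent for root parents, $\beta/(2\beta+k-2)$, also appears in the estimation of transport maps (Hütter and Rigollet 2021).

**Techniques.** We use minimum-distance estimation (Yatracos 1985), moment approximation of Gaussian mixtures (Ghosal and van der Vaart 2001) and hierarchical matching (Dudley 1969). The lower bound uses the link between disjoint paths and matrix rank (Lindström 1973) and a polymatroid argument (Edmonds 1970). It is in the spirit of random linear network coding (Ho et al. 2006).

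## 2 Preliminary Knowledge

**Data Model.** Let $\mathcal G$ be a DAG on $[n]$. Node $i$ carries a variable $X_i\in\mathbb R^{d_i}$ and has parents $\mathrm{pa}(i)$ and strict ancestors $\mathrm{an}(i)$. Write
$$d(S)=\sum_{v\in S}d_v,\qquad k_i=d(\mathrm{pa}(i)),\qquad m_i=d(\mathrm{an}(i)),\qquad k=\max_i k_i,\qquad d^*=\max_i d_i .$$
Fix $\beta\ge1$ and $L>0$, and put $\ell=\lceil\beta\rceil-1$. The class $\mathcal H(L)$ consists of the functions on Euclidean space whose derivatives of orders $0,\dots,\ell$ are bounded by $L$, and whose derivatives of order $\ell$ are $(\beta-\ell)$-Hölder with constant $L$. For vector-valued functions this is required of each coordinate.

**Assumption 1.** The data are $N$ independent copies of $X$, where
$$X_i=f_i(X_{\mathrm{pa}(i)})+U_i,\qquad f_i\in\mathcal H(L),$$
and the $U_i$ are independent with arbitrary laws $\nu_i$ on $[-1,1]^{d_i}$.

Let $\mathcal P(\mathcal G)$ be the set of such laws. We call $(f_i,\nu_i)$ the *mechanism* of node $i$. The mechanisms are unknown, while $\beta$ and $L$ are known. All procedures may be randomized.

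**Wasserstein Ambiguity Set.** Let $W_p$ be the Wasserstein distance for the Euclidean norm, and let $\mathcal B(Q,\delta)=\{Q':W_1(Q,Q')\le\delta\}$. Ehyaei et al. measure cost by a norm on the noises. The map from $U$ to $X$ is bi-Lipschitz under Assumption 1, so that cost gives the same estimation rates.

**Structural Causal Ambiguity Set.** The set of Ehyaei et al. contains only laws generated by one fixed system of equations. If it is built from estimates $\hat f_i$, it can contain the true law only when each residual $U_i+(f_i-\hat f_i)(X_{\mathrm{pa}(i)})$ is independent of the parents. This forces $f_i-\hat f_i$ to be almost surely constant. A valid set must therefore allow for error in the equations.

## 3 The Flow Dimension of a Causal Graph

**Definition 1 (Flow Dimension).** A *cut* for node $i$ is any set $S\subseteq\mathrm{an}(i)$. Let $A_i(S)$ be the set of nodes in $\mathrm{an}(i)\setminus S$ that have a directed path to $i$ avoiding $S$. Define
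$$\Phi_i(\tau)=\min_{S\subseteq \mathrm{an}(i)}\big\{d(S)+\tau\,d(A_i(S))\big\},\qquad \kappa(\mathcal G)=\max_{i}\max_{0\le\tau\le1}\big\{\Phi_i(\tau)-2\tau\big\}.$$

By max-flow min-cut duality, $\Phi_i(\tau)$ is the largest flow into $i$ when each ancestor $v$ can supply $\tau d_v$ units and carry $d_v$ units in total. Thus $\kappa=\kappa(\mathcal G)$ can be computed with one linear program per node.

**Proposition 1.**

(i) If $\mathcal G$ has an edge, then $(k-2)_+\le\kappa\le\max_{i:\,m_i>0}k_i(1-2/m_i)_+<k$.

(ii) $\kappa=0$ if and only if $m_i\le2$ for all $i$.

(iii) The graphs in Table 1 have the stated values of $\kappa$.

## 4 Estimation with Unknown Structural Equations

Set
$$D=D(\mathcal G)=\max\Big\{d^*,\ 2+\frac{\kappa(\mathcal G)}\beta\Big\}.$$

**Theorem 1 (Minimax Rate).** For every DAG $\mathcal G$, all node dimensions, $\beta\ge1$ and $L>0$, there are $c,C>0$ such that for all $N\ge2$,
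$$cN^{-1/D}\ \le\ \inf_{\hat P}\sup_{P\in\mathcal P(\mathcal G)}\mathbb E\,W_1(\hat P,P)\ \le\ C(\log N)^CN^{-1/D}.$$
The upper bound is attained by an estimator whose values are finitely supported members of $\mathcal P(\mathcal G)$.

Here is why a flow appears. Perturb $f_i$ by $\pm h^\beta$ on cells of width $h$, and let the noise $U_i$ have width $r=h^\tau$. A transport plan can usually undo this cheaply by exchanging mass between neighboring cells. The saving disappears if those cells are $r$ apart in the coordinates of the ancestors. This happens when the leading digits of the ancestors are routed through the graph into the trailing digits of the parents.

About $h^{-\Phi_i(\tau)}$ cells can be separated in this way. Each needs $(r/h^\beta)^2$ observations, for a total of $h^{-(2\beta+\Phi_i(\tau)-2\tau)}$. The upper bound shows that no model is harder, by using a minimum cut at each scale.

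> **Algorithm 1.** For each node $i$ in causal order, with a fresh block of data:
>
> 1. Simulate the ancestors of $i$ from the model fitted so far.
> 2. Match simulated and observed parents. Transfer the observed responses, corrected by a pilot regression (Lemma 3).
> 3. At each scale, choose a minimum cut and compute weights that pool observations across it (Lemma 4).
> 4. Choose the mechanism that best fits the weighted test statistics at all scales (Lemma 6).

## 5 Optimal Radius of the Ambiguity Set

**Theorem 2 (Optimal Ambiguity Sets).** Let $\eta\in(0,1/2)$.

(i) There is a finitely supported estimator $\hat P$, computed without knowledge of the graph, such that for every $\mathcal G$ and every $P\in\mathcal P(\mathcal G)$,
$$\Pr\big(P\in\mathcal B(\hat P,\delta_N)\big)\ge1-\eta,\qquad \delta_N=C(\log N)^C\Big(\frac{\log(1/\eta)}N\Big)^{1/D(\mathcal G)} .$$
Here $C$ does not depend on $\eta$.

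Conversely, for each $\mathcal G$ there is $c>0$ such that the following hold for all large $N$, even if $\mathcal G$ is known.

(ii) Suppose a data-driven set contains $P$ with probability at least $1-\eta$ for every $P\in\mathcal P(\mathcal G)$. Then under some such $P$, its $W_1$-diameter is at least $cN^{-1/D}$ with probability at least $1-2\eta$.

(iii) There is a finite family of $1$-Lipschitz losses $(\psi_\sigma)$, depending on $N$, such that every decision rule $\hat\sigma$ satisfies
$$\mathbb E_P\psi_{\hat\sigma}-\min_\sigma\mathbb E_P\psi_\sigma\ge cN^{-1/D}$$
with probability at least $1-\eta$ under some $P\in\mathcal P(\mathcal G)$.

On the event in (i), DRO over $\mathcal B(\hat P,\delta_N)$ has excess risk at most $2\delta_N$ for every family of $1$-Lipschitz losses. By (iii), this is optimal up to logarithms. The set is an ordinary Wasserstein ball with a discrete center, so the usual strong duality applies (Mohajerin Esfahani and Kuhn 2018). By (ii), imposing nonconvex causal constraints on its members cannot improve the exponent.

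The next statement follows directly from Theorem 2 and Proposition 1(ii).

**Corollary 1.** The known-equation rate $N^{-1/\max\{2,d^*\}}$ remains attainable, up to logarithms, if and only if $\kappa\le\beta(d^*-2)_+$. For scalar nodes this holds if and only if every node has at most two ancestors, whatever the value of $\beta$.

For $p>1$, exchanging mass between cells is more expensive, and the gain over regression can vanish.

**Theorem 3 (Higher Transport Orders).** For $1<p<\infty$, put
$$\underline D_p=\max\Big\{2p,\ d^*,\ \max_{i}\max_{0\le\tau\le1}\Big[\frac{\Phi_i(\tau)}\beta+2\min\Big\{1,\,p\Big(1-\frac\tau\beta\Big)\Big\}\Big]\Big\},\qquad \overline D_p=\max\Big\{2p,\ d^*,\ 2+\frac k\beta\Big\}.$$
Then
$$cN^{-1/\underline D_p}\le\inf_{\hat P}\sup_{P\in\mathcal P(\mathcal G)}\mathbb E\,W_p(\hat P,P)\le C(\log N)^CN^{-1/\overline D_p}.$$
If $\beta\ge p/(p-1)$, then $\underline D_p=\overline D_p$ on every graph. This includes $W_2$ with $\beta\ge2$.

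## 6 Discussion and Limitations

For $W_1$, the results give the exact polynomial cost of not knowing the structural equations. The exponent $D$ stays bounded on graphs of bounded in-degree and node dimension, but its value depends on the whole ancestry of each node.

The rates are worst-case over noise laws, and the hard instances use discrete noises at the ancestors. Density assumptions may allow faster rates. We have not optimized the logarithms or the dependence of the constants on the graph. Algorithm 1 searches over large finite sets, and we make no claim of polynomial running time. In Theorem 2(i) the center adapts to the graph, while the radius needs an upper bound on $D$. Finally, for $p>1$ and $\beta<p/(p-1)$ the two exponents in Theorem 3 can differ, and we leave that case open.

## A Appendix

**Notation.** Constants $c,C>0$ may change from line to line. They depend only on $n,(d_i),\beta,L,p$ and, in lower bounds, on $\eta$. We write $a\lesssim b$ for $a\le C(\log N)^Cb$. We may assume that $N$ is large, and we put $\varepsilon=N^{-1/D}$.

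We write $PF=\int F\,dP$, and $P_N$ is an empirical measure. All observed coordinates lie in $[-L-1,L+1]$, and sup-norm nets refer to this domain. The density of $\mathcal N(0,\rho^2I)$ is $\gamma_\rho$.

### A.1 Supplementary Preliminary Knowledge

We use the following standard facts.

**(F1)** In $k\ge1$ variables, $\mathcal H(L)$ has a sup-norm $t$-net of log-cardinality at most $Ct^{-k/\beta}$ for $t\le1$ (Kolmogorov and Tikhomirov 1959).

**(F2)** Any $M\ge1$ polynomials of degree at most $\ell$ in $k$ variables realize at most $C_{k,\ell}M^k$ sign vectors in $\{-,0,+\}^M$ (Warren 1968; Pollack and Roy 1993).

**(F3)** If $\mathcal F$ is finite and $|F|\le\bar F$ for all $F\in\mathcal F$, then
$$\mathbb E\max_{F\in\mathcal F}|(P_N-P)F|\le C\|\bar F\|_{L^2(P)}\sqrt{\log(2|\mathcal F|)/N}.$$
If each of $Z_1,\dots,Z_M$ changes by at most $b/N$ when one observation changes, then
$$\mathbb E\max_jZ_j\le\max_j\mathbb EZ_j+Cb\sqrt{\log(M)/N}.$$
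These follow from symmetrization and bounded differences (Boucheron, Lugosi and Massart 2013).

**(F4)** For a law $\nu$ on a fixed cube of $\mathbb R^d$ with empirical measure $\nu_N$, we have $\mathbb EW_p^p(\nu_N,\nu)\lesssim N^{-p/\max\{2p,d\}}$ (Fournier and Guillin 2015).

**(F5)** For every multi-index $\alpha$, $\|\partial^\alpha\gamma_\rho\|_1\le\rho^{-|\alpha|}\sqrt{\alpha!}$, by the $L^2$ norm of the Hermite polynomials. For fixed $b$, we have $\sum_{|\alpha|>q}b^{|\alpha|}/\sqrt{\alpha!}\le C_b2^{-q}$.

## B Supplementary: Proof Section

### B.1 Proof of Proposition 1

Every parent lies in $S$ or in $A_i(S)$. Together with the cuts $\mathrm{pa}(i)$ and $\emptyset$, this gives
$$\tau k_i\le\Phi_i(\tau)\le\min\{k_i,\tau m_i\}.$$
In particular $\Phi_i(1)=k_i$, and (i) follows. A nonempty cut costs at least $1$, so $\Phi_i(\tau)=\tau m_i$ for small $\tau$. This gives (ii).

In a chain, $\Phi_i(\tau)=\min\{1,\tau m_i\}$. For the common child in the last two rows of Table 1, $\Phi_i(\tau)$ equals $\tau k$ and $\tau+\min\{1,\tau m\}$ respectively. Maximizing gives (iii). ∎

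### B.2 Proof of Theorem 1: Upper Bound

Fix a node $i$ and drop its index from $f_i,\nu_i,k_i,\Phi_i$ and $\mathrm{pa}(i)$. In Lemmas 1 and 2 we assume $k\ge1$, and $P$ is the law of the parents. The observations of $(X_{\mathrm{pa}},X_i)$ are $(x_j,y_j)$, with $y_j=f(x_j)+u_j$. Put
$$\bar f=f+\mathbb EU_i,\qquad \delta=N^{-\beta/(2\beta+k)},\qquad\text{so that}\qquad\delta^{-k/\beta}=N\delta^2 .$$

**Lemma 1 (Pilot Regression).** There is an estimator $\tilde f\in\mathcal H(L+1)$ such that, with probability at least $1-C/N$,
$$(P+P_N)|\bar f-\tilde f|^p\lesssim\delta^p+1/N$$
for each fixed $p\ge1$.

*Proof.* Work with one coordinate of $f$. For dyadic $t\in[\delta,1]$, consider the sets $B=\{g_1-g_2>3t\}$ with $g_1,g_2$ in a $t$-net of $\mathcal H(L+1)$. Put $e_t=C(t^{-k/\beta}+\log N)/N$. By (F1), Hoeffding's inequality given the $x_j$, and Chernoff's bound, with probability at least $1-1/N$ all these sets satisfy
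$$\Big|\frac1N\sum_j(y_j-\bar f(x_j))1_B(x_j)\Big|\le\sqrt{e_tP_N(B)},\qquad P(B)\le2P_N(B)+e_t .$$
Let $\tilde f\in\mathcal H(L+1)$ satisfy the first family of inequalities in place of $\bar f$. Take $\tilde f=0$ if no function does.

Choose $g_1$ and $g_2$ within $t$ of $\bar f$ and $\tilde f$. Then $B$ contains $\{\bar f-\tilde f>5t\}$, and $\bar f-\tilde f>t$ on $B$. Hence $tP_N(B)\le2\sqrt{e_tP_N(B)}$. The same holds with the opposite sign, so
$$(P+P_N)(|\bar f-\tilde f|>5t)\lesssim t^{-2-k/\beta}/N.$$
Multiply by $t^p$ and sum over $t$. ∎

The pilot is too inaccurate to be plugged in. The next lemma shows that the *differences* of its error across well-matched pairs are small enough.

**Lemma 2 (Matching).** Let $\mathcal E$ be a fixed class of real functions in $\mathcal H(2L+2)$ with $\sup_{g\in\mathcal E}Pg^2\lesssim\delta^2$. For independent samples $(x_j)$ and $(x_j'')$ of size $N$ from $P$,
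$$\mathbb E\min_\pi\sup_{g\in\mathcal E}\frac1N\sum_j|g(x_j'')-g(x_{\pi(j)})|\lesssim\varepsilon,$$
where $\pi$ ranges over permutations.

*Proof.* Partition the domain into $O(N\delta^2)$ cubes $I$ of side $s=\delta^{1/\beta}$ with corners $x_I$. For $P(I)>0$, let $v_I$ be a vector of polynomials forming an orthonormal basis of the polynomials of degree at most $\ell$ in $L^2(P(\cdot\mid I))$. On the support of $P(\cdot\mid I)$, Taylor's theorem gives
$$g=\langle c_I,v_I\rangle+e_I,\qquad |e_I|\le C\delta,\qquad \mathrm{Lip}(e_I)\le C\delta/s .$$
By orthonormality, $\sum_IP(I)|c_I|^2\lesssim\delta^2$.

For $x\in I$, let $R(x)$ be the least power of two that is at least $\max\{1,|v_I(x)|\}$. Then $\mathbb E[R^2\mid I]\le C$. So the function $H_g(x)=\delta+|c_I|R(x)$ satisfies $|g|\le CH_g$ and $PH_g^2\lesssim\delta^2$. With probability at least $1-C/N$, all $2N$ points have $R\le N$. The complementary event contributes $O(1/N)$.

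For $l\ge0$, partition $\{R\le N\}$ according to the values of
$$I,\qquad R(x),\qquad\lfloor2^l(x-x_I)/s\rfloor,\qquad\lfloor2^lv_I(x)/R(x)\rfloor ,$$
with floors taken coordinatewise. These partitions $\mathcal A_l$ are nested. Given $I$ and $R$, a cell is determined by the signs of $O(2^l)$ polynomials of bounded degree. Thus $|\mathcal A_l|\lesssim N\delta^22^{lk}$ by (F2). On a cell of $\mathcal A_l$, the function $H_g$ is constant and $g$ oscillates by at most $C2^{-l}H_g$.

Match as many points as possible inside the cells of $\mathcal A_J$, then inside those of $\mathcal A_{J-1}$, and so on. After level $0$, match the rest arbitrarily. This matching does not depend on $g$. After level $l$, a cell $B\in\mathcal A_l$ holds $N|P_N(B)-P_N''(B)|$ unmatched points. The average cost for $g$ is therefore at most
$$C2^{-J}P_NH_g+C\sum_{l=0}^J2^{-l}\sum_{B\in\mathcal A_l}H_g(B)\,|P_N(B)-P_N''(B)| .$$
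By Cauchy–Schwarz, the inner sum is at most
$$(PH_g^2)^{1/2}\Big(\sum_{B\in\mathcal A_l}\frac{(P_N(B)-P_N''(B))^2}{P(B)}\Big)^{1/2}.$$
The second factor does not involve $g$ and has mean at most $(2|\mathcal A_l|/N)^{1/2}$. The same argument at level $0$, with $P$ in place of $P_N''$, bounds the expected supremum of $P_NH_g$ by $\lesssim\delta$. So the expected cost is
$$\lesssim\delta2^{-J}+\delta^2\sum_{l\le J}2^{l(k/2-1)} .$$

Put $\bar k=\max\{k,2\}$ and choose $2^J$ of order $\delta^{-2/\bar k}$. The bound becomes $\lesssim\delta^{1+2/\bar k}$. For $k=1$ this is at most $N^{-1/2}\le\varepsilon$. For $k\ge2$ it is at most $N^{-\beta/(2\beta+k-2)}$, because
$$(k+2)(2\beta+k-2)-k(2\beta+k)=4(\beta-1)\ge0 .$$
This is at most $\varepsilon$, since $\kappa\ge k-2$. ∎

Now let $Q$ be a *known* model on $\mathrm{an}(i)$ that satisfies Assumption 1 and has finitely supported noises. Write $\omega$ for its noise vector, $\Omega$ for the support of $\omega$, and $X(\omega)$ for its variables. We also write $Q$ for the product law of $\omega$. The map $\omega\mapsto X(\omega)$ is $C$-Lipschitz.

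**Lemma 3 (Transfer to a Known Design).** From the data one can compute pairs $(\omega_j,\tilde Y_j)_{j\le N}$ with the following property. There are variables $Y_j$ such that the $(\omega_j,Y_j)$ are independent copies of $(\omega,f(X_{\mathrm{pa}}(\omega))+U)$, where $(\omega,U)\sim Q\otimes\nu$, and
$$e:=\mathbb E\frac1N\sum_j|\tilde Y_j-Y_j|\lesssim\varepsilon+W_1(P_{\mathrm{pa}},Q_{\mathrm{pa}}).$$
Here $P_{\mathrm{pa}}$ and $Q_{\mathrm{pa}}$ are the laws of the parents in the two models.

*Proof.* For a root, take $\tilde Y_j=Y_j=y_j$. Otherwise draw the $\omega_j$ independently from $Q$ and put $x_j'=X_{\mathrm{pa}}(\omega_j)$. Let
$$\mathcal E_N=\{g\in\mathcal H(2L+2):P_Ng^2\le C(\log N)^C\delta^2\}.$$
Choose $\pi$ to minimize $\sup_{g\in\mathcal E_N}\frac1N\sum_j|g(x_j')-g(x_{\pi(j)})|$, and set
$$\tilde Y_j=y_{\pi(j)}-\tilde f(x_{\pi(j)})+\tilde f(x_j'),\qquad Y_j=f(x_j')+u_{\pi(j)} .$$
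The permutation depends only on the $x_j$ and $\omega_j$, which are independent of the $u_j$. Hence the $(\omega_j,Y_j)$ have the stated law. Moreover,
$$\tilde Y_j-Y_j=(\bar f-\tilde f)(x_{\pi(j)})-(\bar f-\tilde f)(x_j').$$

With probability at least $1-C/N$, two facts hold. First, each coordinate of $\bar f-\tilde f$ lies in $\mathcal E_N$, by Lemma 1. Second, $Pg^2\le C(P_Ng^2+\delta^2)$ for all $g\in\mathcal H(2L+2)$, by Bernstein's inequality on a $\delta$-net. The second fact places $\mathcal E_N$ inside a fixed class $\mathcal E$ as in Lemma 2.

It remains to bound the minimum that defines $\pi$. Couple each $x_j'$ optimally with $x_j''\sim P_{\mathrm{pa}}$, independently over $j$ and independently of the data. Replacing $x'_j$ by $x''_j$ costs at most $CW_1(P_{\mathrm{pa}},Q_{\mathrm{pa}})$ in expectation, since every $g$ is $C$-Lipschitz. Now apply Lemma 2. ∎

For the rest of this subsection put $h=\varepsilon^{1/\beta}$. At a dyadic scale $\rho\le1$, the letter $w$ ranges over the dyadic cubes of side $\rho$ in $\omega$-space with $Q(w)>0$. There can be about $\rho^{-m_i}$ of them, which is too many to treat separately. The next lemma pools them across a cut.

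**Lemma 4 (Cut Weights).** Let $h\le\rho\le1$, let $S$ be a cut, and put $A=A_i(S)$. There are functions $a_w:\Omega\to\mathbb R$, computable from $Q$, such that:

(a) $\sum_w|a_w(\omega)|\lesssim1$ for every $\omega$;

(b) $\sum_w\|a_w\|_{L^2(Q)}\lesssim\big(h^{-d(S)}\rho^{-d(A)}\big)^{1/2}$;

(c) for all $f\in\mathcal H(L)$ and all functions $b_w=\psi_w*\gamma_\rho$ with $|\psi_w|\le1$,
$$\Big|\sum_w\mathbb E_Q\big[(a_w-1_w)\,b_w(f(X_{\mathrm{pa}}))\big]\Big|\lesssim\varepsilon/\rho .$$

*Proof.* **Polynomial approximation.** Partition $\Omega$ into *blocks* $\{\omega_A=u,\ X_S\in I\}$, where $I$ ranges over a grid of cubes of side $h$. The parents of $i$, and those of every node of $A$, lie in $A\cup S$. So for fixed $u$, the value $f(X_{\mathrm{pa}})$ is a function of $X_S$, obtained by composing equations. Since $\beta\ge1$, this function has $\beta$-Hölder norm at most $C$.

On a block, it is therefore within $Ch^\beta=C\varepsilon$ of a polynomial of degree $\ell$ in $X_S$ whose values stay in a ball of radius $Ch\le C\rho$. By (F5), $b_w$ is $(C/\rho)$-Lipschitz, and on that ball it is within $1/N$ of a polynomial of degree $C\log N$. Thus on each block, $F_w=b_w(f(X_{\mathrm{pa}}))$ is uniformly within $C\varepsilon/\rho$ of an element of $\mathcal V$, the space of polynomials of degree at most $C\log N$ in $X_S$. Its dimension $K$ satisfies $K\lesssim1$.

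**A bounded reproducing kernel.** Start from a block $B_0$. Given a nonempty $B_t$, regard $\mathcal V$ as a subspace of $L^1(Q(\cdot\mid B_t))$. By Auerbach's lemma it has a basis $(e_l)$ of unit vectors whose coordinate functionals have norm one. By Hahn–Banach, these functionals are given by functions $e_l^*$ with $|e_l^*|\le1$. Put
$$B_{t+1}=\Big\{\omega\in B_t:\sum_l|e_l(\omega)|>2K\Big\}.$$
Then $Q(B_{t+1})\le Q(B_t)/2$ by Markov's inequality. For $\omega\in B_t\setminus B_{t+1}$, define
$$\mathcal K(\omega,\omega')=\frac{1_{B_t}(\omega')}{Q(B_t)}\sum_le_l(\omega)e_l^*(\omega') .$$
Do this in every block for $t<t_0=\lceil\log_2N\rceil$. The points $\omega$ left over have total mass at most $1/N$, and for them we set $\mathcal K(\omega,\cdot)=0$. For all other $\omega$, the function $\mathcal K(\omega,\cdot)$ is supported in the block of $\omega$, has $L^1(Q)$ norm at most $2K$, and reproduces the value at $\omega$ of every element of $\mathcal V$.

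Define $a_w(\omega')=\int_w\mathcal K(\omega,\omega')\,Q(d\omega)$. The sum in (c) equals
$$\sum_w\int_w\Big(\int\mathcal K(\omega,\omega')F_w(\omega')\,Q(d\omega')-F_w(\omega)\Big)Q(d\omega).$$
Its absolute value is at most $C(1+2K)\varepsilon/\rho+1/N$. This proves (c).

**Size of the weights.** Let $B$ range over the nonempty sets $B_t$, $t<t_0$, of all blocks. Then
$$|a_w(\omega')|\le2K\sum_{B\ni\omega'}Q(w\mid B).$$
Each point lies in at most $t_0$ such sets. This gives (a), and also
$$\|a_w\|_2^2\lesssim\sum_B Q(w\cap B)^2/Q(B).$$

On each $B$, the vector $\omega_A$ takes a single value $u_B$. Let $q(u)$ be the conditional probability that $\omega_A=u$, given that $\omega_A$ lies in the dyadic $\rho$-cube containing $u$. Since $Q$ is a product measure and $w$ is a product set, $Q(w\cap B)\le Q(w)\,q(u_B)$. Each value $u$ is shared by $\lesssim h^{-d(S)}$ sets $B$, and $\sum_uq(u)\le C\rho^{-d(A)}$. Hence
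$$\sum_w\frac{\|a_w\|_2^2}{Q(w)}\lesssim\sum_Bq(u_B)\sum_wQ(w\mid B)\lesssim h^{-d(S)}\rho^{-d(A)} .$$
Cauchy–Schwarz gives (b). ∎

**Lemma 5 (Nets after Smoothing).** Let $\varepsilon/2\le\rho\le1$, and measure the distance between laws by $\|(\lambda-\lambda')*\gamma_\rho\|_1$.

(a) The laws on $[-L,L]^{d_i}$ whose support has diameter at most $C\rho$ have a $(1/N)$-net $\mathcal L_\rho$ with $\log|\mathcal L_\rho|\lesssim1$.

(b) The laws on $[-1,1]^{d_i}$ have a $(1/N)$-net $\mathcal N_\rho$ with $\log|\mathcal N_\rho|\lesssim\rho^{-d_i}$.

*Proof.* If a subprobability measure $\lambda$ is supported within $C\rho$ of $z_0$, then
$$\lambda*\gamma_\rho=\sum_\alpha\frac{\mu_\alpha}{\alpha!}(-\rho\partial)^\alpha\gamma_\rho(\cdot-z_0),\qquad \mu_\alpha=\int\Big(\frac{z-z_0}\rho\Big)^\alpha\lambda(dz),\qquad|\mu_\alpha|\le C^{|\alpha|}.$$
By (F5), two such measures are at distance at most $C2^{-q}$ if their moments of order at most $q$ agree to within $2^{-q}$. Rounding these moments creates at most $\exp(Cq^{d_i+1})$ classes. Take $q=C\log N$. For (a), let $z_0$ range over a grid of mesh $\rho$. For (b), split the law among $O(\rho^{-d_i})$ cubes and classify each piece. In both cases keep one law from each class. ∎

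For a mechanism $\theta=(f,\nu)$, let $Q_\theta$ be the law of $(X(\omega),Y)$, where $Y=f(X_{\mathrm{pa}}(\omega))+U$. Let $E_\theta$ denote expectation over $(\omega,Y)$.

**Lemma 6 (One Node).** From the pairs of Lemma 3 one can compute a mechanism $\hat\theta$ with finitely supported noise such that $\mathbb EW_1(Q_{\hat\theta},Q_\theta)\lesssim\varepsilon+e$, where $\theta$ is the true mechanism.

*Proof.* **Step 1: decomposition into scales.** Let $\rho$ range over $1,\frac12,\dots,\rho_0$, where $\varepsilon/2<\rho_0\le\varepsilon$. Let $\lambda_w$ be the law of $f(X_{\mathrm{pa}})$ given $\omega\in w$. Its support has diameter at most $C\rho$. With primes denoting a second mechanism, put
$$\Delta_\rho(\theta,\theta')=\sum_wQ(w)\,\big\|(\lambda_w*\nu-\lambda_w'*\nu')*\gamma_\rho\big\|_1 .$$
We claim that
$$W_1(Q_\theta,Q_{\theta'})\le C\varepsilon+C\sum_\rho\rho\,\Delta_\rho(\theta,\theta').\tag{1}$$

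After subtracting a constant and truncating, a $1$-Lipschitz test function becomes a bounded $C$-Lipschitz function $\varphi(\omega,y)$. Let $[\omega]_\rho$ be the center of the $\rho$-cube containing $\omega$, and put $\varphi_\rho(\omega,\cdot)=\varphi([\omega]_\rho,\cdot)*\gamma_\rho$. Then $|\varphi-\varphi_{\rho_0}|\le C\varepsilon$, and
$$\varphi_\rho-\varphi_{2\rho}=\Big[\varphi([\omega]_\rho,\cdot)-\varphi([\omega]_{2\rho},\cdot)*\gamma_{\sqrt3\rho}\Big]*\gamma_\rho .$$
The bracket is bounded by $C\rho$ and depends on $\omega$ only through $w$. So the expectations of this term under $\theta$ and $\theta'$ differ by at most $C\rho\Delta_\rho$. Likewise $\varphi_1$ contributes at most $C\Delta_1$. Summing proves (1).

**Step 2: tests.** At each scale we construct a finite class $\mathcal T_\rho$ of functions $\Psi(\omega,y)$, bounded by $1$ and $(C/\rho)$-Lipschitz in $y$, together with statistics $\hat E\Psi$. They will satisfy
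$$\Delta_\rho(\theta,\theta')\le\max_{\Psi\in\mathcal T_\rho}|E_\theta\Psi-E_{\theta'}\Psi|+C\varepsilon/\rho\quad\text{for all }\theta,\theta',\tag{2}$$
$$\rho\,\mathbb E\max_{\Psi\in\mathcal T_\rho}|\hat E\Psi-E_\theta\Psi|\lesssim\varepsilon+e\quad\text{for the true }\theta.\tag{3}$$
We will use two consequences of the definition of $D$:
$$h^{2\tau-\Phi(\tau)}\le h^{-\kappa}\le N\varepsilon^2\quad(0\le\tau\le1),\qquad \rho^{2-d_i}\le CN\varepsilon^2.\tag{4}$$
For a signed measure $\mu$, write $T[\mu]=\operatorname{sgn}(\mu*\gamma_\rho)*\gamma_\rho$. If $\|(\mu-\mu_0)*\gamma_\rho\|_1\le t$, then
$$\int T[\mu_0]\,d\mu\ge\|\mu*\gamma_\rho\|_1-2t.\tag{5}$$

*Fine scales, $\rho<h$.* Let $\nu^z$ be the translate of $\nu$ by $z$. The tests are
$$\Psi(\omega,\cdot)=T\big[\nu_1^{f_1(x)}-\nu_2^{f_2(x)}\big],\qquad x=X_{\mathrm{pa}}(\omega),$$
with $f_1,f_2$ in an $\varepsilon$-net of $\mathcal H(L)$ and $\nu_1,\nu_2\in\mathcal N_\rho$. By convexity, $\Delta_\rho$ can only increase if we condition on $\omega$ in place of $w$. A translation by $\varepsilon$ changes a smoothed law by at most $C\varepsilon/\rho$ in $L^1$. So (5) gives (2).

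Set $\hat E\Psi=\frac1N\sum_j\Psi(\omega_j,\tilde Y_j)$. We have $\log|\mathcal T_\rho|\lesssim h^{-k}+\rho^{-d_i}$. By (F3), the left side of (3) is
$$\lesssim e+\rho\sqrt{(h^{-k}+\rho^{-d_i})/N}.$$
This is $\lesssim e+\varepsilon$ by (4) with $\tau=1$, because $\Phi(1)=k$.

*Coarse scales, $\rho=h^\tau$ with $0\le\tau\le1$.* A test is specified by one pair $\nu_1,\nu_2\in\mathcal N_\rho$ and, for each $w$, a pair $\lambda_{1,w},\lambda_{2,w}\in\mathcal L_\rho$:
$$\Psi(\omega,y)=\sum_w1_w(\omega)\Psi_w(y),\qquad\Psi_w=T[\lambda_{1,w}*\nu_1-\lambda_{2,w}*\nu_2].$$
Convolution with a probability law contracts $L^1$, so Lemma 5 and (5) give (2). Take the weights of Lemma 4 for a cut attaining $\Phi(\tau)$, and set
$$\hat E\Psi=\frac1N\sum_j\sum_wa_w(\omega_j)\Psi_w(\tilde Y_j).$$

By Lemma 4(a), replacing $\tilde Y_j$ by $Y_j$ costs $\lesssim e/\rho$, uniformly in $\Psi$. After this replacement the bias is $\lesssim\varepsilon/\rho$, by Lemma 4(c) with $b_w(z)=\int\Psi_w(z+u)\,\nu(du)$.

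Let $Z_{\nu_1,\nu_2}$ be the largest deviation of the replaced statistic from its mean, over all tests with the given pair $(\nu_1,\nu_2)$. For that pair, each $\Psi_w$ has at most $|\mathcal L_\rho|^2$ possible values. Applying the first part of (F3) to each $w$, and then Lemma 4(b), gives
$$\mathbb EZ_{\nu_1,\nu_2}\lesssim N^{-1/2}\sum_w\|a_w\|_2\lesssim\sqrt{h^{-\Phi(\tau)}/N}.$$
By Lemma 4(a), changing one observation changes $Z_{\nu_1,\nu_2}$ by $\lesssim1/N$. The second part of (F3) now yields
$$\mathbb E\max_{\nu_1,\nu_2}Z_{\nu_1,\nu_2}\lesssim\sqrt{h^{-\Phi(\tau)}/N}+\sqrt{\rho^{-d_i}/N}.$$
Multiplying by $\rho=h^\tau$ and using (4) proves (3).

**Step 3: selection.** Fix a finite set of mechanisms with finitely supported noises that approximates every $f$ in sup norm, and every $\nu$ in $W_1$, to within $\varepsilon$. Let $\hat\theta$ minimize
$$\mathcal J(\theta')=\sum_\rho\rho\max_{\Psi\in\mathcal T_\rho}|\hat E\Psi-E_{\theta'}\Psi|$$
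over this set. The tests are $(C/\rho)$-Lipschitz in $y$, so $\mathcal J(\hat\theta)\le\mathcal J(\theta)+C\varepsilon\log N$. By (1) and (2),
$$W_1(Q_{\hat\theta},Q_\theta)\lesssim\varepsilon+\mathcal J(\theta)+\mathcal J(\hat\theta).$$
Take expectations and use (3). ∎

**Completion of the upper bound.** Number the nodes in causal order and split the data into $n$ equal blocks, which changes only constants. Let $\hat P_{<i}$ be the model fitted on the nodes before $i$, and let $Q$ be its restriction to $\mathrm{an}(i)$. Conditionally on the earlier blocks, apply Lemmas 3 and 6 to block $i$. Append the resulting mechanism $\hat\theta$ to obtain $\hat P_{\le i}$. Then
$$W_1(P_{\le i},\hat P_{\le i})\le CW_1(P_{<i},\hat P_{<i})+CW_1(Q_\theta,Q_{\hat\theta}).$$

To see this, pass through the law obtained by appending the true mechanism $\theta$ to $\hat P_{<i}$. For the first term, couple the earlier nodes optimally and use the same $U_i$. For the second, couple the nodes of $\mathrm{an}(i)\cup\{i\}$ optimally. This set contains all its ancestors, so the remaining nodes can then be generated with common noises and the same Lipschitz equations.

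Lemmas 3 and 6 therefore give
$$\mathbb EW_1(P_{\le i},\hat P_{\le i})\lesssim\varepsilon+\mathbb EW_1(P_{<i},\hat P_{<i}).$$
Induction on $i$ completes the proof. ∎

### B.3 Proof of Theorem 1: Lower Bound, and of Theorem 2(ii)–(iii)

The first lemma turns a flow into a distribution of the ancestors.

**Lemma 7 (Separated Design).** Let node $i$ have a parent, and let $\tau\in[0,1]$, $h\in(0,1)$ and $r=h^\tau$. There is a finitely supported model on $\mathrm{an}(i)$ satisfying Assumption 1, with $M\ge ch^{-\Phi_i(\tau)}$ distinguished atoms $x^1,\dots,x^M$ of equal mass at least $1/(2M)$, such that for each $j$ and every atom $x\ne x^j$,
$$|x-x^j|\ge cr,\qquad|x_{\mathrm{pa}}-x^j_{\mathrm{pa}}|\ge ch .$$

*Proof.* **Equations.** Let $V$ be the set of scalar coordinates of the ancestors. Draw an edge between two coordinates whenever $\mathcal G$ has an edge between their nodes. Consider linear equations $X=BX+U$ with $B$ supported on these edges. Then $X_{\mathrm{pa}}=\Gamma U$, where $\Gamma$ consists of rows of $(I-B)^{-1}$ and is polynomial in $B$.

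For $T\subseteq V$, let $\mathrm{rk}(T)$ be the rank of the columns of $\Gamma$ indexed by $T$. Let $\varrho(T)$ be the largest number of vertex-disjoint directed paths from $T$ to the parent coordinates, allowing paths of length zero. Give weight one to the edges of such a path system and zero to all other edges. The minor of $\Gamma$ indexed by its endpoints and starting points is then $\pm1$. So this minor is a nonzero polynomial in $B$.

We can therefore fix an arbitrarily small $B$, independent of $h$, with $\mathrm{rk}(T)\ge\varrho(T)$ for all $T$. For $U\in[0,1]^V$ all coordinates of $X$ then lie in $[-2,2]$. After a smooth cutoff outside this range, the equations belong to $\mathcal H(L)$. Also $|U-U'|\le2|X-X'|$ for any two solutions.

**Allocation.** Write $y(T)=\sum_{v\in T}y_v$. Maximize $y(V)$ over $y\in[0,\tau]^V$ subject to $y(T)\le\mathrm{rk}(T)$ for all $T$. Rank is submodular, so the union $T_0$ of all sets with equality also has equality. By maximality, $y_v=\tau$ outside $T_0$. Thus
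$$y(V)=\mathrm{rk}(T_0)+\tau|V\setminus T_0| .$$
By Menger's theorem, some set $S'$ of $\varrho(T_0)$ coordinates meets every path from $T_0$ to the parent coordinates. Let $S$ be the set of nodes whose coordinates all lie in $S'$. A coordinate of a node in $A_i(S)$ either lies in $S'$ or starts a path to the parents that avoids $S'$. In the second case it lies outside $T_0$. Since $\tau\le1$,
$$\Phi_i(\tau)\le d(S)+\tau d(A_i(S))\le|S'|+\tau|V\setminus T_0|\le y(V).$$

**Noises.** Put $J_v=\lfloor h^{-y_v}\rfloor$ and draw independent uniform points $\xi_{v,1},\dots,\xi_{v,J_v}$ in $[0,1]$. The noise coordinates will be independent and uniform on these lists. A multi-index $\mathbf j$ gives the noise vector $\xi_{\mathbf j}=(\xi_{v,j_v})_v$. There are $\prod_vJ_v\ge2^{-|V|}h^{-\Phi_i(\tau)}$ multi-indices.

Call $\mathbf j$ *bad* if some $\mathbf j'\ne\mathbf j$ has $|\xi_{\mathbf j}-\xi_{\mathbf j'}|<c_0r$ or $|\Gamma(\xi_{\mathbf j}-\xi_{\mathbf j'})|<c_0h$. The first alternative has probability at most $\sum_v2c_0rJ_v\le2c_0|V|$.

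For the second, suppose that $\mathbf j'$ differs from $\mathbf j$ exactly on $T$. The coordinates of $\xi_{\mathbf j}-\xi_{\mathbf j'}$ in $T$ are independent, with densities at most one. Choose $\mathrm{rk}(T)$ independent columns in $T$ and condition on the other coordinates. The second inequality then has probability at most $(Cc_0h)^{\mathrm{rk}(T)}$. There are at most $h^{-y(T)}\le h^{-\mathrm{rk}(T)}$ such $\mathbf j'$. Moreover $\mathrm{rk}(T)\ge1$, since every ancestor has a path to a parent.

Summing over $T$, we find that $\mathbf j$ is bad with probability at most $Cc_0$. For small $c_0$, some realization therefore has at least half of its multi-indices not bad. Their atoms are the required $x^j$. ∎

**Reduction to a hypercube.** Suppose that we have laws $P_\sigma\in\mathcal P(\mathcal G)$ for $\sigma\in\{\pm1\}^M$, a law $\bar P$, and a number $\alpha>0$ with two properties:

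- **(H1)** $N\,\mathrm{KL}(P_\sigma\|\bar P)\le Cc_1^2M$, where the constant $c_1$ can be chosen small.
- **(H2)** There are $C$-Lipschitz functions $\chi_1,\dots,\chi_M$, nonzero on disjoint sets, with $P_\sigma\chi_j=\sigma_j\alpha/M$.

Draw $\sigma$ uniformly and let $d_H$ be the Hamming distance. By (H1), the mutual information between $\sigma$ and the data is at most $Cc_1^2M$. A Hamming ball of radius $M/4$ has uniform measure at most $e^{-M/8}$. So by Fano's inequality, every rule $\hat\sigma$ satisfies
$$\Pr\big(d_H(\hat\sigma,\sigma)\le M/4\big)\le8Cc_1^2+6/M\le\eta\tag{6}$$
once $c_1$ is small and $M$ exceeds a constant.

The losses $\psi_{\sigma'}=c\sum_j(\alpha/M-\sigma_j'\chi_j)$ are $1$-Lipschitz for a small $c$, and
$$P_\sigma\psi_{\sigma'}=2c\alpha\,d_H(\sigma,\sigma')/M.$$
This has three consequences.

1. By (6), every decision rule has excess risk at least $c\alpha/2$ with probability at least $1-\eta$.
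2. For any estimator $\hat P$, the rule minimizing $\hat P\psi_{\sigma'}$ has excess risk at most $2W_1(\hat P,P_\sigma)$. So $W_1(\hat P,P_\sigma)\ge c\alpha/4$ with probability at least $1-\eta$.
3. For a valid ambiguity set, let $\hat\sigma$ be the first index whose law lies in the set, if there is one. With probability at least $1-2\eta$, the set contains both $P_\sigma$ and $P_{\hat\sigma}$, and $d_H(\hat\sigma,\sigma)>M/4$. Testing against $\psi_{\hat\sigma}$ shows that its diameter is then at least $c\alpha/2$.

Each probability is an average over $\sigma$, so each bound holds for some $\sigma$. It remains to construct a family with $\alpha\ge cN^{-1/D}$.

**The noise term.** Set all equations to zero, and all noises to zero except at one node of dimension $d^*$. At that node, choose $2M$ points $z_j^\pm$ at mutual distances at least $cM^{-1/d^*}$. Give them masses $(1\pm t\sigma_j)/(2M)$, where $t=c_1\sqrt{M/N}$. The divergence from the uniform law is at most $t^2$, which gives (H1).

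A tent function at $z_j^+$ minus one at $z_j^-$ gives (H2) with $\alpha=ctM^{-1/d^*}$. Taking $M$ to be a large constant gives $\alpha\ge cN^{-1/2}$. Taking $M=N$ gives $\alpha\ge cN^{-1/d^*}$.

**The flow term.** We may now assume $\kappa>0$. Choose $i$ and $\tau$ attaining it, and take the ancestors from Lemma 7. Let $b$ be a smooth bump with $0\le b\le1$ and $b(0)=1$, supported in a sufficiently small fixed ball. Let $\zeta$ be an independent variable with density $q(z)=2\cos^2(\pi z)$ on $[-\frac12,\frac12]$.

For $a=c_1h^\beta$ and a noise width $s\in[h^\beta,1]$, define the first coordinate of $X_i$ by
$$Y=a\sum_{j=1}^M\sigma_j\,b\Big(\frac{X_{\mathrm{pa}}-x^j_{\mathrm{pa}}}h\Big)+s\zeta.\tag{7}$$
Set all remaining coordinates to zero. The bumps have disjoint supports, so for small $c_1$ this defines $P_\sigma\in\mathcal P(\mathcal G)$, and $|Y|\le s$. The sum in (7) equals $\sigma_j$ at the atom $x^j$ and vanishes at all undistinguished atoms.

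Let $\bar P$ be the average of the $P_\sigma$, and let $q_\pm=q(\cdot\mp a/s)$. Condition on the ancestors and bound KL by $\chi^2$. Since $\sqrt q$ is Lipschitz on $\mathbb R$,
$$\mathrm{KL}(P_\sigma\|\bar P)\le\int\frac{(q_+-q_-)^2}{2(q_++q_-)}\le\int(\sqrt{q_+}-\sqrt{q_-})^2\le C\frac{a^2}{s^2}.\tag{8}$$

Take $s=r$ and $h=N^{-1/(2\beta+\kappa)}$. Then $Nh^{2\beta}/r^2=h^{-\Phi_i(\tau)}\le CM$, so (H1) holds and $M\to\infty$. With $c$ from Lemma 7, put
$$\chi_j(x,y)=\big(cr/2-|x-x^j|\big)_+\,\max\{-1,\min\{1,y/r\}\}.$$
These functions are $C$-Lipschitz and nonzero on disjoint sets. Their means are $P_\sigma\chi_j=\frac12ca\,\sigma_j\Pr(X_{\mathrm{an}(i)}=x^j)$. So (H2) holds with $\alpha\ge ca/4$, which is of order $N^{-\beta/(2\beta+\kappa)}$. ∎

### B.4 Proof of Theorem 2(i)

We first remove the need to know the graph. The selection step is standard, and Bartl and Eckstein (2025) use a similar one.

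On half of the data, compute the estimator $\hat P_{\mathcal G'}$ of Theorem 1 for every DAG $\mathcal G'$ on $[n]$. For each pair of candidates, fix a $1$-Lipschitz function that attains their $W_1$ distance and vanishes at the origin. Let $P_N$ be the empirical measure of the other half. Select the candidate $\check P$ that minimizes $\max_\varphi|\check P\varphi-P_N\varphi|$ over these functions $\varphi$. For the true graph,
$$W_1(\check P,\hat P_{\mathcal G})\le2\max_\varphi|\hat P_{\mathcal G}\varphi-P_N\varphi|\le2W_1(\hat P_{\mathcal G},P)+2\max_\varphi|(P_N-P)\varphi| .$$
By (F3) and Theorem 1, $\mathbb EW_1(\check P,P)\lesssim N^{-1/D}$.

Now run this procedure on $\lceil8\log(1/\eta)\rceil$ disjoint blocks. Let $t$ be four times the risk bound for one block. By the inequalities of Markov and Hoeffding, with probability at least $1-\eta$ more than half of the estimates are within $t$ of $P$.

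Let $\hat P$ be the estimate that needs the smallest radius to cover more than half of the estimates. On the event above, this radius is at most $2t$, and the ball contains an estimate within $t$ of $P$. Hence $W_1(\hat P,P)\le3t\le\delta_N$. If the blocks are smaller than a fixed constant, then $\delta_N$ exceeds the diameter of the domain for large $C$, and the claim is trivial. ∎

### B.5 Proof of Theorem 3

**Upper bound.** Compute the pilots $\tilde f_i$ of Lemma 1 on half of the data. For roots, put $\tilde f_i=\bar f_i=0$. Let $\hat\nu_i$ be the empirical law of $X_i-\tilde f_i(X_{\mathrm{pa}(i)})$ on the other half. Let $\bar\nu_i$ be the law of $\bar U_i=X_i-\bar f_i(X_{\mathrm{pa}(i)})$. Lemma 1 and (F4) give
$$\mathbb E\,P|\tilde f_i-\bar f_i|^p+\mathbb E\,W_p^p(\hat\nu_i,\bar\nu_i)\lesssim N^{-p/\overline D_p}.$$

Let $\hat P$ be generated by the mechanisms $(\tilde f_i,\hat\nu_i)$. Couple its noises $\hat U_i$ optimally with the $\bar U_i$, independently over the nodes. Then
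$$|\hat X_i-X_i|\le C|\hat X_{\mathrm{pa}(i)}-X_{\mathrm{pa}(i)}|+|\tilde f_i-\bar f_i|(X_{\mathrm{pa}(i)})+|\hat U_i-\bar U_i| .$$
Induction in causal order proves the upper bound.

**Lower bound.** The rate $N^{-1/d^*}$ follows from $W_p\ge W_1$. The rate $N^{-1/(2p)}$ follows from Le Cam's two-point argument with one Bernoulli noise of parameter $\frac12\pm cN^{-1/2}$.

For the remaining term, fix $i$ and $\tau$ with $\Phi_i(\tau)>0$. Other choices contribute at most $2$ to $\underline D_p$. Use the family (7) with
$$s=\min\{1,\ r^ph^{-\beta(p-1)}\},\qquad N=h^{-\Phi_i(\tau)}(s/h^\beta)^2=h^{-\Phi_i(\tau)-2\min\{\beta,\,p(\beta-\tau)\}},$$
where the second equation defines $h$. We have $s\ge h^\beta$ because $r\ge h^\beta$. By (8), (H1) holds, and so does (6).

Suppose that $d_H(\sigma,\sigma')>M/4$, and put
$$F(x,y)=\frac ys\sum_j\frac{\sigma_j-\sigma'_j}2\,1\{x=x^j\}.$$
Then $(P_\sigma-P_{\sigma'})F\ge a/(4s)$. On the supports of the two laws, Lemma 7 gives
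$$|F(x,y)-F(x',y')|\le|y-y'|/s+2\cdot1\{|x-x'|\ge cr\}.$$
Integrate against an optimal coupling and write $W=W_p(P_\sigma,P_{\sigma'})$. This yields
$$\frac a{4s}\le\frac Ws+2\Big(\frac W{cr}\Big)^p.$$
Hence $W\ge c\min\{a,\ r(a/s)^{1/p}\}\ge c'h^\beta$.

Given any estimator, let $P_{\hat\sigma}$ be the member of the family closest to it. By (6) and the triangle inequality, the estimator has error at least $c'h^\beta/2$ with probability at least $1-\eta$. Optimizing over $i$ and $\tau$ gives the exponent $\underline D_p$.

Finally, if $\beta\ge p/(p-1)$, then $p(1-1/\beta)\ge1$. The choice $\tau=1$ at a node with $k_i=k$ then gives $\underline D_p=\overline D_p$. ∎
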